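# The limiting breakdown point of the Forward Search from a small initial subset at the multivariate normal model

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62F35, 62H12, 60E15

*Keywords:* Breakdown point; Elliptical truncation; Forward Search; Initial subset; Masking

**Abstract.** The Forward Search estimators of location and scatter based on a fraction $\gamma$ of the data have breakdown point $1-\gamma$, provided that a highly robust fit to at least half of the data is already available. In applications, however, the search starts from a handful of units. We find the limiting breakdown point in this situation, for normal data in fixed dimension $v\ge2$, an initial subset of size $o(n)$, a fixed increment $h$, and arbitrary outliers replacing a prespecified set of units. The limit is $\min\{1-\gamma,\ \gamma/(h+1),\ \epsilon_v(\gamma)\}$, where $\epsilon_v(\gamma)<\gamma/(v+3)$ solves an explicit equation in $\chi^2$ quantiles. It is the same for every starting rule, so that an outlier-free start gives the same limit as a start made entirely of outliers. The proof uses a sharp moment inequality for noncentral elliptical truncation.

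## 1. Introduction

The Forward Search (FS) fits a model to subsets of increasing size [2,8]. For multivariate data it begins with $m^*$ of the $n$ units and computes their mean and covariance matrix. It ranks all units by the resulting Mahalanobis distances, takes the $m^*+h$ closest as the next subset, and repeats. Usually $m^*$ is very small and $h=1$. Larger increments are suggested for large samples, and much care is taken to keep outliers out of the initial subset.

The robustness of the resulting estimators was studied by Cerioli, Farcomeni and Riani [4]. Their Theorem 8 gives breakdown point $1-\gamma$ at subset size $\gamma n$. It rests on their Assumption 2, under which the estimators at an earlier size $m_0\ge\lfloor(n+v+1)/2\rfloor$ have breakdown point at least $1-m_0/n$. The value $1-\gamma$ is obtained again in [5,6]. The asymptotic theory of Johansen and Nielsen [10] follows every step of the search, but it concerns regression without contamination. To our knowledge, the following question has not been studied. How robust is a search that has to reach half of the data by its own steps, and how much does it owe to its start?

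Several related results suggest caution. Monotone M-estimators of scatter have breakdown point at most $1/(v+1)$ [12,19], and similar bounds hold for some deletion and peeling rules [7]. A distant cluster containing about that fraction of the data masks itself in the Mahalanobis distances [16]. Hawkins and Olive [9] showed that algorithms started from small random subsets need not inherit the properties of the estimators they approximate. These results do not cover an FS with a clean start, and they give no guarantee for an FS with a contaminated one. We obtain matching bounds for both.

Our model for the clean data is

$$y_1,y_2,\ldots\ \text{independent } N_v(\mu,\Sigma),\qquad v\ge2. \tag{1}$$

A *modified sample* keeps the first $N=n-k$ observations, called clean, and replaces the other $k$ by outliers. The outliers may depend on the clean data. We only require general position, meaning that no hyperplane contains $v+1$ observations, so that all distances are defined. Since the replaced units are fixed in advance, this amounts to adding $k$ points to a normal sample.

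A *search* is a sequence of subsets $S_0,\ldots,S_T$ of sizes $m_s=m^*+sh$, with $m^*\ge v+1$. The subset $S_0$ is arbitrary. The subset $S_{s+1}$ contains the units with the smallest squared distances $d^2_{i,s}$, computed from the mean and covariance matrix (with divisor $m_s$) of $S_s$. Ties are broken arbitrarily. For fixed $0<\gamma<1$, $T$ is the last step with $m_T\le\gamma n$.

The FS estimators $\hat\mu_{\gamma,n}$ and $\hat\Sigma_{\gamma,n}$ are the mean and covariance matrix of $S_T$. The consistency factor used in [4] does not affect breakdown. Given a rule for choosing $S_0$, the breakdown point of $\hat\mu_{\gamma,n}$ is the smallest $k/n$ for which $\|\hat\mu_{\gamma,n}\|$ is unbounded over modified samples. That of $\hat\Sigma_{\gamma,n}$ is defined in the same way through $\|\hat\Sigma_{\gamma,n}\|+\|\hat\Sigma_{\gamma,n}^{-1}\|$.

Put $p=v-1$ and let $\chi^2_{p,a}$ be the $a$-quantile of $\chi^2_p$. For $0<a<1$ define

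$$q(a)=\frac{a\,\chi^2_{p,a}}{F_{\chi^2_{p+2}}(\chi^2_{p,a})},\qquad \kappa(a)=\frac{a}{1+q(a)},\qquad \bar\kappa(a)=\max_{0<a'\le a}\kappa(a'). \tag{2}$$

Let $\epsilon_v(\gamma)$ be the root in $(0,\gamma)$ of

$$\frac{\epsilon}{1-\epsilon}=\bar\kappa\Big(\frac{\gamma-\epsilon}{1-\epsilon}\Big). \tag{3}$$

The root is unique, because the left side increases in $\epsilon$ and the right side does not.

We show that, if $m^*=o(n)$ and $h$ is fixed, both breakdown points converge almost surely to

$$\epsilon^*=\min\Big\{1-\gamma,\ \frac{\gamma}{h+1},\ \epsilon_v(\gamma)\Big\}, \tag{4}$$

whatever the starting rule. Below $\epsilon^*$ the search recovers from any start. Above $\epsilon^*$ one arrangement of the outliers defeats all starts at once. For $v=5$, $h=1$ and $\gamma=1/2$, the limit is about $0.056$.

Section 2 bounds the trimming threshold at a single step. Section 3 combines the steps and proves that the estimators are bounded below $\epsilon^*$. Section 4 proves breakdown above $\epsilon^*$, and Section 5 evaluates the limit. Open issues are discussed in Section 6.

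## 2. Case 1: a single step with unbounded scatter

By affine equivariance we take $\mu=0$ and $\Sigma=I$. Throughout, $k/n$ is bounded away from 1, $g_s$ is the number of clean units in $S_s$, and $\preceq$ is the Loewner order. Write $z_i=(1,y_i')'$, $M(S)=\sum_{i\in S}z_iz_i'$ and $M_s=M(S_s)$. Ranking by distance is the same as ranking by the *leverage*

$$\ell_{i,s}=z_i'M_s^{-1}z_i=\frac{1+d^2_{i,s}}{m_s}=\max_{u\ne0}\frac{(u'z_i)^2}{u'M_su}. \tag{5}$$

The *threshold* $t_s$ is the $m_{s+1}$-th smallest leverage. By (5),

$$z_iz_i'\preceq t_sM_s\qquad\text{for } i\in S_{s+1}. \tag{6}$$

We work on an event of probability one on which the clean data have the following properties. Here $Y\sim N_v(0,I)$ and $Z=(1,Y')'$.

**(N1)** $N^{-1}\sum_{i\le N}z_iz_i'I(y_i\in E)\to \mathrm E(ZZ';Y\in E)$, uniformly over sets $E$ defined by one strict or weak polynomial inequality of degree at most two.

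**(N2)** For each $\delta>0$ and large $N$, every set $S$ of at least $\delta N$ clean units has $M(S)\succeq c(\delta)NI$, with $c(\delta)>0$. Every set of at most $\delta N$ clean units has $\operatorname{tr}M(S)\le C\sqrt\delta\,N$.

**(N3)** $\min_{i\le N}|y_{i2}|\ge N^{-3}$ for large $N$.

Property (N1) is the uniform strong law for a Vapnik–Chervonenkis class. The first part of (N2) follows by applying it to the slabs $\{(u'z)^2\le\zeta\}$, and the second from the Cauchy–Schwarz inequality. Property (N3) follows from the Borel–Cantelli lemma. From (N1) and (N2), for large $n$,

$$g_s\ge\delta N\ \text{ and }\ m_{s+1}\le(1-\delta)N\quad\Longrightarrow\quad t_s\le C(\delta)/n. \tag{7}$$

We first record some properties of the functions in (2).

**Lemma 1.** *The functions $q(a)$ and $\kappa(a)/(1-a)$ are increasing, and $q(a)>p+2$.*

**Proof.** Let $x=\chi^2_{p,a}$. Then $p/q(a)$ is the mean of the density proportional to $u^{p/2-1}e^{-xu/2}$ on $(0,1)$. This mean decreases in $x$ and equals $p/(p+2)$ at $x=0$. Furthermore,

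$$\frac{1-a}{\kappa(a)}=\frac{1-a}{a}+p\,\frac{\int_1^\infty u^{p/2-1}e^{-x(u-1)/2}\,du}{\int_0^1u^{p/2}e^{x(1-u)/2}\,du},$$

and both terms decrease. □

Outliers can shift and deform the trimming ellipsoid, so the formulas of Tallis [18] for centred truncation are not sufficient. The next result shows that the centred ball is nevertheless extremal. Other moment inequalities for centred normal vectors truncated to a ball are studied in [13,14].

**Theorem 1.** *Let $\xi_1,\ldots,\xi_p$ be independent and not all zero. Suppose that each is either identically zero or normal with arbitrary mean and positive variance. Put $X=\sum_j\xi_j^2$ and $a=P(X\le x)$, where $x>0$. Then*

$$\max_j \mathrm E(\xi_j^2\mid X\le x)\ge x/q(a),$$

*with equality when the $\xi_j$ are centred and have a common variance.*

**Proof.** See the Appendix. □

We measure the change of the subset at step $s$ by

$$\Delta_s=\sum_{i\in S_s\triangle S_{s+1}}\min\{|\ell_{i,s}-t_s|,\ 1/n\}.$$

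When this change is small and the scatter is large, (7) can be made sharp.

**Theorem 2.** *Consider modified samples, searches and steps $s=s(n)$ such that*

$$t_s=O(1/n),\qquad \Delta_s\to0,\qquad g_s/N\to a\in(0,1),\qquad \|M_s\|/n\to\infty .$$

*Then $\limsup Nt_s\le1/\kappa(a)$.*

**Proof.** By (N2) we may pass to a subsequence along which $Nt_s\to t$, $NM_s^{-1}\to A$ and $N^{-1}\sum_{i\in S_s,\,i\le N}z_iz_i'\to H$. The clean units are part of $S_s$, so $A^{1/2}HA^{1/2}\preceq I$. Hence

$$w'Hw\le1\qquad\text{whenever } ww'\preceq A. \tag{8}$$

Put $\ell(y)=z'Az$ with $z=(1,y')'$. By (5), $\ell$ is strictly positive. The matrix $A$ is singular, and positivity forces its null vectors to have first coordinate zero. The quadratic part of $\ell$ therefore has rank at most $p$. Completing the square and diagonalizing gives

$$\ell(Y)=\ell_0+\sum_{j=1}^p\xi_j^2,\qquad \xi_j=w_j'Z,$$

where the $\xi_j$ are independent and each is normal or zero. By (8), $a\ell_0\le1$ and $w_j'Hw_j\le1$.

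Fix $\zeta>0$. Since $\Delta_s\to0$, only $o(n)$ units of $S_s$ have $N\ell_{i,s}>t+\zeta$, and only $o(n)$ units outside $S_s$ have $N\ell_{i,s}<t-\zeta$. If $\ell$ is constant, then $0<a<1$ forces $t=\ell_0\le1/a$, which suffices.

Otherwise $P(\ell(Y)=t)=0$. Up to $o(n)$ units, the clean part of $S_s$ is then $\{i\le N:\ell(y_i)\le t\}$. By (N1) and (N2), $a=P(\ell(Y)\le t)$ and $H=\mathrm E(ZZ';\ell(Y)\le t)$. Theorem 1 gives

$$a(t-\ell_0)\le q(a)\max_jw_j'Hw_j\le q(a),$$

so that $at\le1+q(a)$. □

## 3. Case 2: the whole sequence of steps

To use Theorem 2 we must show that $\Delta_s$ is small at most steps. The natural tool is the decrease of the determinant under a concentration step [17]. The outliers can make the determinant arbitrarily large, however, so we use a truncated version of it.

**Lemma 2.** *Let $h$ be fixed, and suppose that $t_s\le\bar t=C/n$ for $s_0\le s<T$, where $C\ge1$. Put $U_s=S_s\cup\cdots\cup S_T$. Then*

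*(a) $M(U_s)\preceq e^CM_s$ for $s_0\le s\le T$;*

*(b) $\sum_{s=s_0}^{T-1}\Delta_s=O(\sqrt n\log n)$, uniformly in the data.*

**Proof.** (a) Let $V_r=S_s\cup\cdots\cup S_r$. By (6),

$$M(V_{r+1})\preceq(1+\bar t\,|V_{r+1}\setminus V_r|)\,M(V_r).$$

The product of these factors is at most $e^{\bar tn}$.

(b) Divide the steps into at most $\sqrt n+1$ blocks $s'\le s<s''$, each of length at most $\sqrt n+1$. Fix a block and put $D=U_{s'}\setminus U_{s''}$. Apply a linear transformation to the $z_i$ so that $M(U_{s''})=I$. This leaves the leverages unchanged. Define

$$\Phi(M)=\operatorname{tr}f(M),\qquad f(x)=\log\frac{x}{1+x/n}.$$

Since $f$ is concave, so is $\Phi$. Its gradient is $f'(M)=M^{-1}-(nI+M)^{-1}$. Thus

$$\Phi(M_{s+1})-\Phi(M_s)\le\sum_{S_{s+1}\setminus S_s}\tilde\ell_i-\sum_{S_s\setminus S_{s+1}}\tilde\ell_i,\qquad \tilde\ell_i=z_i'f'(M_s)z_i .$$

We have $0\le\tilde\ell_i\le\ell_{i,s}$ and $\sum_{U_{s''}}(\ell_{i,s}-\tilde\ell_i)\le(v+1)/n$.

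Discard from the second sum the units of $D$, and replace $\tilde\ell_i$ by $\ell_{i,s}$ in the remaining terms. Entering units have leverage at most $t_s$, leaving units have leverage at least $t_s$, and $h$ more units enter than leave. Therefore

$$\Phi(M_{s+1})-\Phi(M_s)\le-\Delta_s+\bar t\,(h+2|D|)+(v+1)/n .$$

Now $\Phi(M_{s'})\le(v+1)\log n$, while $\Phi(M_{s''})\ge(v+1)f(e^{-C})$ by (a). The sum of $\Delta_s$ over the block is thus $O(\log n+|D|/\sqrt n)$. The sets $D$ of different blocks are disjoint, and (b) follows. □

We can now prove that the search recovers from any start. To keep the scatter large, the outliers must either lose one unit at every step or place many units at a common scale. We bound the time that each method can buy. It is convenient to measure sizes relative to $N$, so we write

$$\beta=\frac{\epsilon}{1-\epsilon},\qquad \alpha=\frac{\gamma-\epsilon}{1-\epsilon}. \tag{9}$$

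**Theorem 3.** *Under (1), let $m^*=o(n)$, let $h$ be fixed and let $\epsilon<\epsilon^*$. Almost surely, $\|\hat\mu_{\gamma,n}\|$, $\|\hat\Sigma_{\gamma,n}\|$ and $\|\hat\Sigma_{\gamma,n}^{-1}\|$ remain bounded as $n\to\infty$, uniformly over all modified samples with $k\le\epsilon n$ and all searches.*

**Proof.** The bound on the inverse follows from (N2), because $\epsilon<\gamma$. Suppose that $\|M_T\|/n\to\infty$ along a subsequence. After lowering $\epsilon$ and passing to a further subsequence, we may assume that $k/n\to\epsilon$.

Choose $\alpha^*\le\alpha$ with $\kappa^*:=\kappa(\alpha^*)=\bar\kappa(\alpha)$. The condition $\epsilon<\epsilon^*$ means that $\alpha+\beta<1$, $h\beta<\alpha$ and $\beta<\kappa^*$. We can therefore fix $\delta>0$ with $\alpha+\beta<1-\delta$ and

$$\beta\max\{h,\alpha/\kappa^*\}<\alpha-\delta. \tag{10}$$

Let $s_0$ be the first step with $m_s\ge k+\delta N$. Then $h(T-s_0)/N\to\alpha-\delta$. From now on we consider only $s\ge s_0$. By (7), Lemma 2 applies with some $\bar t=C/n$. Put $\Lambda=e^C$.

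Let $u$ be a leading unit eigenvector of $M_T$, and put $x_i=(u'z_i)^2$ and $\sigma_s=\sum_{S_s}x_i$. By (6) and Lemma 2(a),

$$x_i\le\bar t\sigma_s\quad(i\in S_{s+1}),\qquad \sigma_r\le\Lambda\sigma_s\quad(r\ge s). \tag{11}$$

In particular $\min_s\sigma_s/n\to\infty$, whereas the clean units have $\sum_{i\le N}x_i=O(n)$.

*Step 1: division into phases.* Call step $s$ *crowded* if $\max_{S_s}x_i\le\Lambda\bar t\sigma_s$. Units with $x_i<\sigma_s/(2n)$ contribute at most half of $\sigma_s$. At a crowded step, at least $n/(2\Lambda C)$ units therefore satisfy $1/2\le nx_i/\sigma_s\le\Lambda C$. It follows that the values of $\log\sigma_s$ at crowded steps are covered by a bounded number of intervals of bounded length.

Along a subsequence we thus obtain a fixed number $J\ge0$ of scales $\rho_1,\ldots,\rho_J$, depending on $n$, with $\rho_j/\rho_{j+1}\to\infty$. At each crowded step, $\sigma_s$ is within a constant factor of exactly one $\rho_j$. *Phase $j$* consists of all steps from the first to the last crowded step of scale $\rho_j$. By (11), $\sigma_s$ is within a constant factor of $\rho_j$ throughout the phase.

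Let $L\to\infty$, with $L\le n$, so slowly that the sets

$$O_j=\{i>N:\ 1/L\le nx_i/\rho_j\le L\}$$

are disjoint. We may assume that $|O_j|/N\to\beta_j$.

*Step 2: time outside the phases.* At a step that is not crowded, let $i(s)$ maximize $x_i$ over $S_s$. By (11), $i(s)$ belongs to no later subset, so these units are distinct. Only $o(n)$ of them are clean, because $x_{i(s)}\to\infty$ uniformly.

The steps outside the phases form at most $J+1$ runs. Within a run, $x_{i(s+1)}\le\bar t\sigma_s<x_{i(s)}/\Lambda$. Each run therefore has only $O(\log L)$ of its units $i(s)$ in $\bigcup_jO_j$. The number of steps outside the phases is thus at most

$$N\Big(\beta-\sum_j\beta_j\Big)+o(n). \tag{12}$$

*Step 3: time within a phase.* We may assume that the range of $m_s/N$ in phase $j$ converges to an interval $[\tau_1,\tau_2]\subset[\beta+\delta,\alpha+\beta]$. We claim that

$$\tau_2-\tau_1\le\beta_j\,\alpha/\kappa^*. \tag{13}$$

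Suppose that $\tau_1<\tau_2$ and fix $\tau\in[\tau_1,\tau_2]$. By Lemma 2(b), there are steps $s$ in the interior of the phase with $m_s/N\to\tau$ and $\Delta_s\to0$. Along a subsequence, $g_s/N\to a\in(0,1)$.

For $i\in S_s$, (5) gives $x_i/\sigma_s\le\ell_{i,s}$, and (11) gives $x_i/\sigma_s\le\bar t\sigma_{s-1}/\sigma_s=O(1/n)$. Units with $\ell_{i,s}>t_s$ leave the subset, so

$$\sum_{S_s}(x_i/\sigma_s-t_s)_+=O(\Delta_s).$$

The units of $S_s\setminus O_j$ contribute $O(n)+O(\rho_j/L)=o(\sigma_s)$ to $\sigma_s$. Hence $1\le|S_s\cap O_j|\,t_s+o(1)$. By Theorem 2, $\liminf|S_s\cap O_j|/N\ge\kappa(a)$. Consequently

$$\kappa(a)\le\beta_j,\qquad a+\kappa(a)\le\tau\le a+\beta. \tag{14}$$

If $a\le\alpha^*$, then $\tau\le\alpha^*+\beta$. If $a>\alpha^*$, Lemma 1 gives

$$0<1-a-\kappa(a)=(1-a)\Big(1-\frac{\kappa(a)}{1-a}\Big)\le1-\alpha^*-\kappa^*,$$

so that $\tau\ge\alpha^*+\kappa^*$. Since $\beta<\kappa^*$, the same alternative must hold throughout the interval $[\tau_1,\tau_2]$.

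In the first case take $\tau=\tau_2$. By (14) and Lemma 1,

$$\tau_2-\tau_1\le\tau_2-\beta\le a=\kappa(a)\{1+q(a)\}\le\beta_j\,\alpha^*/\kappa^*.$$

In the second case take $\tau=\tau_1$ and put $\bar\tau=\alpha+\beta<1$. Lemma 1 gives $\kappa(a)\ge\kappa^*(1-a)\ge\kappa^*(\bar\tau-a)/\bar\tau$. Therefore

$$\tau_2-\tau_1\le\bar\tau-a-\kappa(a)\le\kappa(a)\,\frac{\bar\tau-\kappa^*}{\kappa^*}\le\beta_j\,\alpha/\kappa^*.$$

This proves (13). Together, (12) and (13) give

$$\alpha-\delta\le h\Big(\beta-\sum_j\beta_j\Big)+\frac{\alpha}{\kappa^*}\sum_j\beta_j,$$

which contradicts (10). □

## 4. Breakdown of the estimators

We now show that Theorem 3 cannot be improved. The starting rule sees the modified sample, so the outliers must capture every possible search. We use the fact that trimming draws a search towards the centre of the clean data. A small group of outliers placed there can then direct it to the remote ones.

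**Lemma 3.** *Let $Y$ be a standard normal vector.*

*(a) For each $\delta>0$ there is $\rho<1$ such that $\|\mathrm E(Y\mid Y\in E)\|\le\rho\|c\|$ whenever $E$ is convex, is symmetric about $c$, and has $P(Y\in E)\ge\delta$.*

*(b) Let $V$ be positive definite and $x>0$. The condition number of $\operatorname{Var}(Y\mid Y'V^{-1}Y\le x)$ is smaller than that of $V$, unless both equal 1.*

**Proof.** See the Appendix. □

**Theorem 4.** *Under (1), let $m^*=o(n)$ and $k/n\to\epsilon$, where $0<\epsilon<\min(\gamma,1-\gamma)$. Suppose either that $h$ is fixed and $\epsilon>\epsilon^*$, or that $h\to\infty$ and $h=o(n/\log n)$. Almost surely, for each large $n$ there is a sequence of modified samples along which $\|\hat\mu_{\gamma,n}\|$ and $\|\hat\Sigma_{\gamma,n}\|$ tend to infinity, uniformly over all searches.*

**Proof.** In the notation (9), at least one of the following two designs is available. In each we fix $0<\delta<\beta/4$.

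- *Ladder.* If $h\beta>\alpha$, which includes the case $h\to\infty$, choose $\delta$ with $h(\beta-\delta)>\alpha$.
- *Cluster.* If $\beta>\bar\kappa(\alpha)$, choose $\delta$ such that

$$\frac1{a+\delta}+\frac{q(a)}a>\frac1{\beta-\delta}\qquad\text{for }\beta/3\le a\le\alpha. \tag{15}$$

Put $b=\lfloor\delta N\rfloor$ and $l=k-b$. The $i$-th outlier is placed at $(r_i,\eta w_i')'$, where $w_i\in\mathbb R^p$. The first $b$ outliers form the *bait* and have $r_i=i/n^2$. The other $l$ are *remote*. They have $r_i=R^{i-b}$ in the ladder and $r_i=R+i/n^2$ in the cluster.

For generic $w_i$, the sample is in general position for all integers $R\ge2$ and rationals $\eta>0$. Also, almost surely, the clean points with their first coordinate deleted are in general position in $\mathbb R^p$ together with the origin.

For fixed $n$ we take $R$ large and then $\eta$ small. There are finitely many subsets, so all the limiting approximations and strict inequalities below hold simultaneously. Terms $o(1)$ refer to $n\to\infty$ and are uniform over searches and steps.

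*Step 1: limiting leverages.* Let $m_s\ge\delta N/4$.

**(L1)** *If $g_s<p$, every clean unit outside $S_s$ has larger leverage than all outliers and all units of $S_s$.*

Indeed, some linear function of the last $p$ coordinates vanishes on the clean part of $S_s$ but not on the given unit. By (5), the leverage of that unit diverges as $\eta\to0$. Units of $S_s$ have leverage at most 1. The leverage of an outlier is at most its leverage relative to the outliers of $S_s$, which does not depend on $\eta$.

Define the *head* of $S_s$ to be the set of its cluster units, or its highest ladder unit. The head may be empty. The rest of $S_s$ is the *body*. Let $\pi$ delete the first coordinate if the head is nonempty, and be the identity otherwise.

**(L2)** *Suppose that $g_s\ge p$ and that the body has $m>v$ units. The limiting leverage of a head unit is the reciprocal of the size of the head. For a clean unit, a bait unit, or a ladder unit below the head, it is $\{1+d^2(\pi y)\}/m$. Here $d$ is the Mahalanobis distance based on the image of the body under $\pi$, at $\eta=0$.*

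For an empty head this follows by continuity. Otherwise, let $r$ be the largest first coordinate in the head, and apply the linear map

$$(1,y_1,\pi y)\mapsto(1-y_1/r,\ y_1/r,\ \pi y),$$

where $y_1$ denotes the first coordinate of $y$. The head units converge to $(0,1,0)$, and the other units listed converge to $(1,0,\pi y)$. The moment matrix thus has a nonsingular limit with separate blocks for the head and the body, which gives (L2).

Let $c_s$ be the mean of the body at $\eta=0$, with its first coordinate set to zero if the head is nonempty. Under (L2), the clean units of $S_{s+1}$ are those in an ellipsoid or elliptical cylinder centred at $c_s$, up to boundary points. The outliers contribute at most $1/n$ to $c_{s+1}$. If both bodies have at least $\delta'N$ units, (N1) and Lemma 3(a) give

$$\|c_{s+1}\|\le\rho\|c_s\|+o(1),\qquad\rho=\rho(\delta')<1. \tag{16}$$

Here the lemma is applied with lower bound $\delta'/2$. For a set of smaller probability, the conditional mean still has norm at most $\|c_s\|$, and the clean units make up at most $1/2+o(1)$ of the body.

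*Step 2: every search is captured.* Begin at the first step with $m_s\ge\delta N/4$. During the next $O(\log n)$ steps the subset size stays below $b$.

During these steps, $g_s\ge p$ implies $t_s\le C/n$, with $C$ depending on $\delta$. To see this, note that one of the three classes (clean, bait, remote) supplies at least $m_s/3$ units of $S_s$.

- For the clean class, use (7).
- For the bait or the cluster, set $\eta=0$ and recall that $j$ distinct integers have variance at least $(j^2-1)/12$. Every unit of the class then has univariate leverage $O(1/n)$ relative to its members in $S_s$. By (5), its leverage relative to $S_s$ is no larger. The class has at least $b$ units.
- For the ladder, at least $m_s/3-1$ body units project to the origin. By (L2), all bait units have leverage $O(1/n)$.

Let $\omega_s$ be the sum of $y_{i2}^2$ over the clean units of $S_s$. If $g_s\ge p$ and $\eta$ is small, (6) shows that the clean units of $S_{s+1}$ have $y_{i2}^2\le2C\omega_s/n$. By (N1), we can choose $\zeta>0$ so that at most $n/(4C)$ clean units have $y_{i2}^2\le2C\zeta$. Then

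$$g_s\ge p\ \text{ and }\ \omega_s\le\zeta n\quad\Longrightarrow\quad\omega_{s+1}\le\omega_s/2. \tag{17}$$

By (N2), choose $\delta'>0$ so that $g_s<\delta'N$ implies $\omega_s\le\zeta n$.

Suppose that $g_s\ge\delta'N$ for $\lceil\log n\rceil$ consecutive steps. At the last of them, $c_s=o(1)$ by (16). By (N2), the covariance matrix in (L2) and its inverse are bounded. All bait units therefore have $d=o(1)$. Since $m_{s+1}\le b$, the clean units of $S_{s+1}$ also have $d=o(1)$, so $g_{s+1}=o(n)$.

Thus $g_s<\delta'N$ occurs within $O(\log n)$ steps. By (17) and (N3), $g_s<p$ occurs within $O(\log n)$ further steps.

Let $s_1$ be the next step with $g_s\ge p$. By (L1), $S_{s_1}$ contains all the outliers. Moreover $k+p\le m_{s_1}\le k+p+h$, so $c_{s_1}=o(1)$. At all later steps $g_s\ge m_s-k\ge p$. By (16), $c_s=o(1)$ for as long as the ladder has a nonempty head, or the whole cluster is retained.

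*Step 3: the ladder loses at most one level per step.* Let $s_1\le s<T$, and suppose that the head has been nonempty since step $s_1$. Let $d_0$ be the distance of the origin in (L2), and let $j$ be the number of outliers in the body. The limiting leverage of the origin is at most $1/j$, so $d_0^2\le g_s/j$. This bound is small when $g_s/N$ is small. When $g_s/N$ is bounded below, (N2) gives $d_0=O(\|c_s\|)$. Hence $d_0=o(1)$ uniformly.

The variances of the projected body are bounded, so only $o(n)$ clean units have $d\le d_0$. As $m_{s+1}>k$, the subset $S_{s+1}$ contains an outlier.

Suppose that the head is at $R^i$, with $i\ge2$. At $\eta=0$, the leverage of the point $xR^i$ on the first axis is a quadratic in $x$. Its coefficients converge to those of $(1-x)^2\ell_0+x^2$, where $\ell_0>0$ is the limiting leverage of the origin. For large $R$ it is therefore strictly decreasing on $[0,1/R]$. So the unit at $R^{i-1}$ precedes all lower outliers, and the next head is at $R^{i-1}$ or higher.

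Since $T-s_1\le\{\alpha+o(1)\}N/h<l-1$, the head of $S_T$ is nonempty.

*Step 4: the cluster is retained.* Suppose that the whole cluster lies in $S_{s_1},\ldots,S_s$, where $s<T$. Its units have limiting leverage $1/l$. All other units have limiting leverage at least $1/(m_s-l)$, so the cluster is retained if $m_s<2l$.

Let $m_s\ge2l$. Then at least $\beta N/3$ clean units are present at step $s$ and at each of the preceding $\lceil\log n\rceil$ steps. During these steps the covariance matrix $V$ of the projected body lies in a fixed compact set of positive definite matrices. The origin has $d_0=o(1)$, so the whole bait is selected. By (N1), the next covariance matrix is, up to $o(1)$, a positive multiple of $\operatorname{Var}(Y\mid Y'V^{-1}Y\le x)$. Here $Y\sim N_p(0,I)$, and $x$ lies in a fixed compact subset of $(0,\infty)$.

By Lemma 3(b), the condition number rises by at most $o(1)$ in one step. By compactness, for each $\zeta>0$ it falls by a fixed amount whenever it exceeds $1+\zeta$. It is therefore $1+o(1)$ at steps $s-1$ and $s$.

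Put $a=g_s/N=(m_s-k)/N$, so that $\beta/3\le a\le\alpha+o(1)$. Up to $o(n)$ units, the clean part of $S_s$ is $\{i\le N:\|\pi y_i\|^2\le\chi^2_{p,a}\}$. Hence

$$V=\frac{F_{\chi^2_{p+2}}(\chi^2_{p,a})}{a+\delta}\,I+o(1).$$

Among the units outside the cluster, the $(m_{s+1}-l)$-th smallest limiting leverage is thus

$$\frac1N\Big\{\frac1{a+\delta}+\frac{q(a)}a+o(1)\Big\}.$$

By (15) this exceeds $1/l$, so the whole cluster lies in $S_{s+1}$.

In both designs, $S_T$ contains a remote outlier. It also contains clean units, because $\epsilon<\gamma$. All the $r_i$ are positive, so the mean and the variance of the first coordinate diverge as $R\to\infty$. □

Our main result now follows.

**Theorem 5.** *Under (1), let $0<\gamma<1$ and $m^*=o(n)$. With probability one, the following statements hold simultaneously for all rules for choosing the initial subset.*

*(a) If $h$ is fixed, the breakdown points of $\hat\mu_{\gamma,n}$ and $\hat\Sigma_{\gamma,n}$ both converge to the value $\epsilon^*$ in (4).*

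*(b) If $h\to\infty$ and $h=o(n/\log n)$, both converge to zero.*

**Proof.** Theorem 3 gives the lower bound in (a). Theorem 4 gives (b). Since $\epsilon^*\le\gamma/2$, it also gives the upper bound in (a) when $\epsilon^*<1-\gamma$. For the remaining bound $1-\gamma$, take $k=n-m_T+1$ outliers with first coordinates $R,R^2,\ldots,R^k$. Every subset of size $m_T$ contains one of them, and both estimators diverge as $R\to\infty$. □

## 5. Size of the breakdown point

The root of (3) has simple bounds.

**Corollary 1.** *For $v\ge2$ and $0<\gamma<1$,*

$$\frac{\gamma}{2+q(\gamma)}\le\epsilon_v(\gamma)<\frac{\gamma}{v+3}.$$

*In particular, $v\,\epsilon_v(\gamma)\to\gamma$ as $v\to\infty$.*

**Proof.** Since $\alpha\le\gamma$, Lemma 1 gives $\alpha/\{1+q(\gamma)\}\le\bar\kappa(\alpha)<\alpha/(v+2)$. Insert these bounds in (3). The central limit theorem gives $q(\gamma)/v\to1$. □

Table 1 shows some approximate solutions of (3). They are the limiting breakdown points for $h=1$.

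**Table 1.** Values of $\epsilon_v(\gamma)$, compared with $1-\gamma$.

| $\gamma$ | $v=2$ | $v=5$ | $v=10$ | $1-\gamma$ |
|---|---|---|---|---|
| 0.50 | 0.097 | 0.056 | 0.033 | 0.50 |
| 0.75 | 0.14 | 0.076 | 0.046 | 0.25 |

Three consequences follow in the setting of Theorem 5.

First, the half-sample estimators produced by the search itself do not satisfy Assumption 2 of [4]. This does not contradict Theorem 8 of that paper, but the robust half-sample fit which it requires must come from another source.

Second, heavier trimming can reduce robustness. The value $\epsilon^*$ is nondecreasing in $\gamma$ until it meets $1-\gamma$, because a longer search has more time to expel the outliers.

Third, the increment has no effect on $\epsilon^*$ as long as $h+1\le\gamma/\epsilon_v(\gamma)$, but large increments are costly. With $h=100$ and $\gamma=1/2$, the limit is below $0.005$ in every dimension $v\ge2$.

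## 6. Discussion and open issues

We have found the limiting breakdown point of the FS at the normal model when the initial subset is small. For a fixed increment it is positive, so the search has some robustness of its own. No choice of a small initial subset improves it.

The configurations of Section 4 are nearly collinear and were designed against the algorithm. They describe the worst case, and say little about ordinary contamination or moderate sample sizes. Our results also concern the estimators at a fixed $\gamma$. They do not show that the contamination would go unnoticed in forward plots, nor do they give the breakdown point of a procedure with a stopping rule, such as that of [15].

Several cases remain open. If the units to be replaced may be chosen after inspecting the data, as in [4], then $\epsilon^*$ is still an upper bound, but we have not determined the exact limit. For $v=1$ the capture argument fails, because it needs a second coordinate. Finally, initial subsets of size proportional to $n$ would connect our setting with that of [4].

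## Appendix. Proofs

**Proof of Theorem 1.** The equality case follows from $\mathrm E(\chi^2_p;\chi^2_p\le x)=pF_{\chi^2_{p+2}}(x)$.

Let $F$ be the distribution function of $X$. It is continuous and positive on $(0,\infty)$. It is also log-concave, because $X$ is a convex function of a normal vector and marginals of log-concave functions are log-concave (Prékopa's theorem; see [3]). Put

$$N_j(y)=\mathrm E(\xi_j^2;X\le y),\qquad G(y)=\int_0^yF,\qquad \nu=\max_jN_j(x).$$

Then $\sum_jN_j(y)=yF(y)-G(y)$. We must prove that $xa\le q(a)\nu$.

If $\xi_j\sim N(u_j,b_j)$, then

$$\mathrm E(\xi_j^2e^{-sX})=\Big\{\frac{b_j}{1+2sb_j}+\frac{u_j^2}{(1+2sb_j)^2}\Big\}\,\mathrm Ee^{-sX}.$$

Inverting the Laplace transform gives

$$N_j(y)=\int_0^\infty k_j(w)F(y-w)\,dw,\qquad k_j(w)=\Big(\frac12+\frac{u_j^2w}{4b_j^2}\Big)e^{-w/(2b_j)}. \tag{A.1}$$

If $\xi_j=0$, we put $k_j=0$.

If $G(x)\le2\nu$, then $xa\le(p+2)\nu$, and Lemma 1 completes the proof. Otherwise there is $\theta>0$ with $2\nu=\int_0^\infty e^{-w/\theta}F(x-w)\,dw$. By rescaling the $\xi_j$ and $x$, we may take $\theta=1$. Then $2\nu=F_*(x)$, where $F_*$ is the distribution function of $X+W$ and $W$ is an independent standard exponential variable.

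*Step 1: a single change of sign.* We use the classical variation-diminishing argument for log-concave kernels [11]. Put $c_j=\{\nu-N_j(x)\}/a\ge0$ and

$$D_j(y)=c_jF(y)+N_j(y)-\tfrac12F_*(y)=\int F(y-w)\,\psi_j(dw).$$

The signed measure $\psi_j$ has an atom $c_j$ at zero and density $k_j(w)-e^{-w}/2$ on $(0,\infty)$. By construction, $D_j(x)=0$.

If $k_j\ne0$, the function $\log\{2e^wk_j(w)\}$ is concave and vanishes at zero. In all cases there is therefore $w_j\in[0,\infty]$ such that $\psi_j\ge0$ on $[0,w_j]$ and $\psi_j\le0$ beyond. If $w_j\ge x$, then $D_j(x)=0$ forces $\psi_j=0$ on $[0,x)$. By analyticity $\psi_j$ then vanishes everywhere, and $D_j\equiv0$.

Let $w_j<x$, and put $r(w)=F(y-w)/F(x-w)$ for $0\le w<x$. For $y<x$, log-concavity makes $r$ nonincreasing, so

$$D_j(y)=\int_{[0,x)}\{r(w)-r(w_j)\}F(x-w)\,\psi_j(dw)\ge0.$$

For $y>x$, $r$ is nondecreasing and this integral is nonpositive. So is the additional contribution to $D_j(y)$ from $w\ge x$. Thus $D_j\ge0$ to the left of $x$ and $D_j\le0$ to the right.

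Put $\lambda=p/2$, $c=\sum_jc_j$, $x_1=x+c$ and $K(y)=\mathrm E(y-c-X-W)_+$. Then $K'$, $K'+K''$ and $K+K'$ are respectively $F_*$, $F$ and $G$, evaluated at $y-c$. Therefore

$$\mathcal LK(y):=yK''+(y-\lambda-1)K'-K=\sum_jD_j(y-c). \tag{A.2}$$

This function is nonnegative on $(0,x_1]$, zero at $x_1$, and nonpositive on $[x_1,\infty)$.

*Step 2: comparison with the gamma law.* Let $\Gamma$ have the gamma density $f$ with shape $\lambda+1$ and scale 1. The functions

$$K_0(y)=\mathrm E(y-\Gamma)_+,\qquad K_1(y)=\mathrm E(\Gamma-y)_+$$

are positive solutions of $\mathcal LK=0$ on $(0,\infty)$, and $K_0'K_1-K_0K_1'=yf(y)$. These facts follow from $K_0=(y-\lambda-1)K_0'+yf$ and $K_0-K_1=y-\lambda-1$. Define

$$A=\frac{K_1K'-K_1'K}{yf},\qquad B=\frac{K_0K'-K_0'K}{yf}.$$

Direct calculation gives

$$K=AK_0-BK_1,\qquad K'=AK_0'-BK_1',\qquad A'=\frac{K_1\,\mathcal LK}{y^2f},\qquad B'=\frac{K_0\,\mathcal LK}{y^2f}.$$

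As $y\to\infty$, we have $K_1\sim f$, $-K_1'\sim f$, $K\sim y$ and $K'\to1$, so $A\to1$. As $y\to0$, the ratio $K_0'/(yf)$ is bounded and $K\to0$, so $\liminf B\ge0$. The signs of (A.2) now give $A(x_1)\ge1$ and $B(x_1)\ge0$.

In the rest of the proof, all functions are evaluated at $x_1$. Since $\mathcal LK=0$ there, we also have $K''=AK_0''-BK_1''$. Put $a_0=K_0'+K_0''=F_{\chi^2_p}(2x_1)$. Then

$$a=K'+K''=Aa_0+B(1-a_0)\ge a_0.$$

Moreover $K/K'\le K_0/K_0'$, because $K_1>0>K_1'$. Using $\mathcal LK=\mathcal LK_0=0$ and Lemma 1, we obtain

$$\frac{xa}{\nu}\le\frac{2x_1(K'+K'')}{K'}=2\Big(\lambda+1+\frac K{K'}\Big)\le2\Big(\lambda+1+\frac{K_0}{K_0'}\Big)=\frac{2x_1a_0}{K_0'}=q(a_0)\le q(a).\qquad\square$$

**Proof of Lemma 3.** (a) For $0\le\tau\le1$, let $\mu_\tau$ and $V_\tau$ be the mean and covariance matrix of $Y$ conditional on $Y\in E-(1-\tau)c$. Then $\mu_0=0$, and differentiation gives $d\mu_\tau/d\tau=(I-V_\tau)c$.

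By the Brascamp–Lieb inequality [3], a standard normal vector conditioned on a convex set has covariance matrix at most $I$. By Anderson's inequality [1], the probability of a symmetric convex set does not decrease as its centre moves straight towards the origin. Each conditioning set therefore has probability at least $\delta$, and every univariate conditional density is at most $1/(\delta\sqrt{2\pi})$. Hence $c_0I\preceq V_\tau\preceq I$ for some $c_0=c_0(\delta)>0$, and $\|\mu_1\|\le(1-c_0)\|c\|$.

(b) Take $V=\operatorname{diag}(v_j)$, and let $F$ be the distribution function of $Y'V^{-1}Y$. The conditional covariance matrix is diagonal. By (A.1), its entries are proportional to $\varphi(v_j)$, where

$$\varphi(t)=\frac t2\int_0^\infty e^{-tw/2}F(x-w)\,dw=\int_0^\infty e^{-w}F(x-2w/t)\,dw.$$

The second expression shows that $\varphi$ is increasing. The first shows that $\varphi(t)/t$ is strictly decreasing. The result follows. □
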